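\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Beta Law of Training-Conditional Coverage for Uniformly Stable Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The training-conditional miscoverage of split conformal prediction has an exact Beta distribution. For jackknife+ and full-conformal prediction with a uniformly stable algorithm, Pournaderi and Xiang [2024] proved a deviation bound that grows with the dimension of the model. We determine the distribution itself. If the residuals have a bounded density, both methods follow the Beta law of split conformal prediction with $n$ calibration points, although the same $n$ points also train the model. No parametrization or symmetry is needed. For stability of order $1/n$, the error is $O(1/n)$ in Wasserstein distance and $O(n^{-1/2})$ in Kolmogorov distance, and the latter rate is optimal. The Beta law holds asymptotically whenever the stability parameter is $o(n^{-1/2})$, and this threshold is sharp. We extend the upper bounds to CV+ and evaluate them for ridge regression in any dimension.
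\end{abstract}

\section{Introduction and Problem Formulation}

Conformal methods turn a regression algorithm into a prediction set \cite{vgs}. Let $D=(Z_1,\dots,Z_n)$ consist of $n\ge3$ i.i.d.\ points $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$ with law $P$, where $\mathcal Y\subseteq\mathbb R$. Let $(X,Y)\sim P$ be an independent test point. The miscoverage rate of a prediction set $\hat C$ built from $D$ is
\[
P_e:=\P\big(Y\notin\hat C(X)\mid D\big).
\]
Marginal guarantees control $\E P_e$. A user who trains only once is affected by the realized value of $P_e$, and so needs to know its distribution.

Fix a level $\alpha\in[1/(n+1),1)$. Throughout,
\[
k:=\lfloor\alpha(n+1)\rfloor,\qquad B\sim\mathrm{Beta}(k,n+1-k),
\]
and $b_\delta$ is defined by $\P(B>b_\delta)=\delta$. If the predictor is fitted on separate data, its residuals are continuous, and all of $D$ is used for calibration, then $P_e$ has exactly the law of $B$ \cite{vovk}. Jackknife+ and full-conformal prediction use the same points for fitting and calibration. For these methods, $P_e$ can be close to $1$ with probability close to $\alpha$ if the algorithm is unrestricted \cite{bb}.

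Pournaderi and Xiang \cite{px} considered algorithms with uniform stability $c$. They assumed a $p$-dimensional parametrization with bi-Lipschitz constants $\kappa_1,\kappa_2$, and a bound $L$ on the residual density at the mean parameter. They proved that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:px}
P_e\le\alpha+\sqrt{\frac{\log(2/\delta)}{2n}}
+O\Big(Lc\,\frac{\kappa_2}{\kappa_1}\sqrt{n\log(2p/\delta)}\Big).
\end{equation}
For ridge regression the last term has order $\sqrt{p\log(2p/\delta)/n}$. It is at least as large as the fluctuations of $B$, so \eqref{eq:px} leaves open whether reusing the data has a first-order cost.

We show that it has none when the density bound holds for the fitted predictors. If $Lc=O(1/n)$, then with probability at least $1-\delta$,
\[
P_e\le b_\delta+O\big(\log(1/\delta)/n\big).
\]
The leading term is the exact split conformal quantile. The stability term is smaller than in \eqref{eq:px} by a factor of order $\sqrt n$ for fixed $\delta$, and it does not involve the dimension. This bound follows from a two-sided comparison of the distribution functions of $P_e$ and $B$, which is our main result.

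\section{Background and Related Work}

\subsection{Jackknife+, CV+ and Full-Conformal}
Write $\hat\mu_{D'}$ for the predictor fitted to a tuple $D'$ by a deterministic measurable algorithm, which need not be symmetric. Let $D_{-i}$ be $D$ without $Z_i$, and set
\[
\hat\mu=\hat\mu_D,\qquad \hat\mu_{-i}=\hat\mu_{D_{-i}},\qquad R_i=|Y_i-\hat\mu_{-i}(X_i)|.
\]
The jackknife+ interval \cite{bcrt} runs from the $k$-th smallest of the numbers $\hat\mu_{-i}(x)-R_i$ to the $k$-th largest of the numbers $\hat\mu_{-i}(x)+R_i$. CV+ is defined in the same way, except that the whole fold containing $i$ is left out. The full-conformal set contains $y\in\mathcal Y$ if, after fitting to $(D,(x,y))$, at least $k$ of the $n$ absolute training residuals are at least as large as that of $(x,y)$.

\subsection{Training-Conditional Coverage under Stability}
Stability yields training-conditional guarantees for the jackknife \cite{sl}, for cross-validation and its variants \cite{als}, and for jackknife+ and full-conformal prediction \cite{lb}. Later work treats covariate shift \cite{px2} and online training \cite{lrc}. Gibbs and Cand\`es \cite{gc} prove convergence of full-conformal coverage in high-dimensional linear models without relying on stability. These results control the distance of $P_e$ from $\alpha$. To our knowledge, they do not identify the law of its fluctuations. Ramos, Graziadei and Cabezas \cite{rgc} use the Beta law as a benchmark in Wasserstein distance, for split conformal prediction with non-i.i.d.\ data.

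\subsection{Stable Sums and Equivalent Blocks}
Following \cite{fv,bkz}, Nguyen-Cung and Nguyen \cite{nn} obtained generalization bounds for uniformly stable losses with no $\log n$ factor. The miscoverage indicator is not such a loss. Smoothing it over a width $w$ and applying their bound costs $Lw+c\log(1/\delta)/w$, which is at least of order $n^{-1/2}$ when $Lc\asymp1/n$. We therefore work with the indicators directly.

Our proofs borrow three ideas. Controlling exponential moments through the mean of a product $\prod_i(1+\theta g_i)$ comes from \cite{nn}, where that mean is bounded on the discrete cube by counting fixed points. Revealing a sample through adaptively chosen cuts, while keeping exact distributions, is Fraser's method of statistically equivalent blocks \cite{fraser}. The lower bound adapts the modular-sum construction of Bian and Barber \cite{bb}.

\section{Conditional Coverage Guarantees}

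\begin{assumption}[Uniform stability]\label{a:stab}
There is $c>0$ such that deleting any point from any tuple of $n-1$, $n$ or $n+1$ points changes the fitted predictor by at most $c/2$ in the supremum norm.
\end{assumption}

\begin{assumption}[Bounded density]\label{a:dens}
For each fixed tuple $D'$ of $n-1$ or $n$ points, $|Y-\hat\mu_{D'}(X)|$ has a density bounded by $L$.
\end{assumption}

Assumption~\ref{a:stab} is the stability condition of \cite{px}. Assumption~\ref{a:dens} holds for every algorithm if $Y$ has a conditional density with $\E\sup_y f(y\mid X)\le L/2$, which is the condition used in \cite[Theorem~3.3]{lb}. It asks for more than the density condition of \cite{px}, to which we return at the end of this section.

Define
\[
\eps:=2Lc+\frac1n,\qquad \tau:=\eps\sqrt{\log(en\eps)},\qquad
d_K:=\sup_t|\P(P_e>t)-\P(B>t)|.
\]
Note that $\tau=O(1/n)$ when $Lc=O(1/n)$. The letter $C$ denotes universal constants, at least $1$, whose value may change between occurrences. We have not tried to make them small. Proofs are in the appendices.

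\begin{theorem}[Jackknife+ and full-conformal]\label{t:main}
Under Assumptions~\ref{a:stab} and~\ref{a:dens}, both methods satisfy, for every $t\in\mathbb R$,
\[
\big|\P(P_e>t)-\P(B>t)\big|\le C\,\E\exp\Big(-\frac{|B-t|}{C\tau}\Big).
\]
\end{theorem}

The right side is a smoothed version of the probability that $B$ falls within $C\tau$ of $t$. It decays in the tails, so the theorem also controls extreme quantiles.

\begin{corollary}\label{c:main}
In the setting of Theorem~\ref{t:main}:
\begin{enumerate}
\item[(a)] the $1$-Wasserstein distance between the laws of $P_e$ and $B$ is at most $C\tau$;
\item[(b)] $d_K\le C\tau\sqrt{n/(\alpha(1-\alpha))}$;
\item[(c)] $\P\big(P_e>b_\delta+C\tau\log(1/\delta)\big)\le\delta$ for every $\delta\in(0,1/2]$.
\end{enumerate}
\end{corollary}

The next result avoids the logarithm in $\tau$. Its first part has explicit constants and can be compared term by term with \eqref{eq:px}.

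\begin{theorem}[Explicit bound and limit law]\label{t:clt}
Under Assumptions~\ref{a:stab} and~\ref{a:dens}, both methods satisfy the following.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$,
\[
\P\bigg(P_e>\alpha+2Lc+\max\bigg\{\sqrt{\frac{\log(2/\delta)}{2n}},\ 64\,\eps\log\frac2\delta\bigg\}\bigg)\le\delta.
\]
\item[(b)] Let $\alpha$ be fixed, and let $P$ and the algorithm vary with $n$. If $\sqrt n\,Lc\to0$, then $d_K\to0$ and
\[
\sqrt n\,(P_e-\alpha)\ \Rightarrow\ \mathcal N\big(0,\alpha(1-\alpha)\big).
\]
\end{enumerate}
\end{theorem}

Part (a) gives $P_e\le\alpha+o_P(1)$ as soon as $Lc\to0$, whereas \eqref{eq:px} needs at least $\sqrt n\,Lc\to0$.

\begin{corollary}[CV+]\label{c:cv}
Let the folds have size $m$. Suppose that Assumptions~\ref{a:stab} and~\ref{a:dens} hold, the first also for tuples of sizes $n-m+1,\dots,n$. Then Theorem~\ref{t:main} and Corollary~\ref{c:main} hold for CV+ with $\tau+mLc$ in place of $\tau$. Theorem~\ref{t:clt} holds with $\alpha+2mLc$ in place of $\alpha+2Lc$ in (a), and with the condition $\sqrt n\,mLc\to0$ in (b).
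\end{corollary}

\begin{theorem}[Sharpness]\label{t:low}
Let $500<k\le n-500$, and let $M$ be an integer with $1\le M\le n/4000$. For each of jackknife+ and full-conformal, there are a distribution and a symmetric algorithm that satisfy Assumptions~\ref{a:stab} and~\ref{a:dens} with $L=1$ and $c=2/M$, and for which
\[
d_K\ge\tfrac1{80}\min\{1,\sqrt n\,Lc\}.
\]
\end{theorem}

Thus the condition in Theorem~\ref{t:clt}(b) cannot be weakened. For fixed $\alpha$, Corollary~\ref{c:main}(b) has the optimal order for stability $O(1/n)$. For larger $c$ it is optimal up to the factor $\sqrt{\log(en\eps)}$.

\begin{remark}
The hypotheses of \cite{px} alone do not imply the Beta law. Let $Y$ be uniform on $\mathcal Y=[0,1]$, put $y_0=1-\alpha$, and let
\[
X=\sqrt n\,(Y-y_0)\ind\{|Y-y_0|\le n^{-1/2}\}\in[-1,1].
\]
Fit $x\mapsto\hat\beta x$, where $\hat\beta$ is $n^{-1}\sum_i(Y_i-\frac12)$ clipped to $[-n^{-1/2},n^{-1/2}]$, with $n$ held fixed when points are added or deleted. Since $\E\hat\beta=0$, those hypotheses hold with $c=1/n$, $\kappa_1=\kappa_2=1$ and a uniform residual at the mean parameter.

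The sample mean and a sample quantile have a nondegenerate joint normal limit. So, with probability bounded away from zero, the unclipped value exceeds $2n^{-1/2}$ and the $k$-th largest $Y_i$ is within $n^{-1/2}$ of $y_0$. On this event every fit has slope $n^{-1/2}$, every response in that window has residual $y_0$, and $P_e=\alpha-n^{-1/2}$. This atom prevents $d_K\to0$.
\end{remark}

A density bound at a single predictor still gives a deviation bound that needs no parametrization.

\begin{proposition}\label{p:one}
Let Assumption~\ref{a:stab} hold. Let $\bar\mu$ be a fixed function such that $|Y-\bar\mu(X)|$ has a density bounded by $L$ and $\|\E\hat\mu-\bar\mu\|_\infty\le d$. Then jackknife+ and full-conformal satisfy, for all $\delta\in(0,1)$ and integers $q\ge1$,
\[
\P\Big(P_e>b_\delta+C\big[L(d+c\sqrt{nq})+q/n\big]\Big)\le\delta+3e^{-q}.
\]
\end{proposition}

In \cite{px}, $\bar\mu$ is the predictor at the mean parameter. In that case $d\le\kappa_2\E\|\hat\beta-\E\hat\beta\|_\infty$, and $d=0$ for linear models.

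\section{Coverage Bounds for Ridge Regression}

Let $\mathcal X$ be the ball of radius $b$ about the origin in a separable Hilbert space, and let $\mathcal Y=[-A,A]$. This includes kernel ridge regression with a bounded kernel. On $l$ points, the estimator minimizes
\[
\frac1l\sum_{i=1}^l(y_i-\langle\beta,x_i\rangle)^2+\lambda\|\beta\|^2.
\]
Its stability follows from the usual strong convexity argument \cite{be}. Every minimizer has norm at most $A/\sqrt\lambda$, so each loss gradient at a minimizer has norm at most $G=2bA(1+b/\sqrt\lambda)$. At a leave-one-out minimizer, the gradient of the full objective therefore has norm at most $2G/l$. By $2\lambda$-strong convexity, the two minimizers are within $G/(\lambda l)$. Hence Assumption~\ref{a:stab} holds with
\[
c=\frac{4b^2A(1+b/\sqrt\lambda)}{\lambda(n-1)}.
\]

Suppose that $\E\sup_yf(y\mid X)\le L/2$, and fix $A,b,\lambda,L$ and $\alpha$. The standardized variable $B$ is within $O(n^{-1/2})$ of the normal law in Kolmogorov distance \cite{reiss}. Corollary~\ref{c:main}(b) then gives, for both methods and uniformly in the dimension,
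\[
\sup_z\bigg|\P\bigg(\frac{\sqrt n\,(P_e-\alpha)}{\sqrt{\alpha(1-\alpha)}}\le z\bigg)-\Phi(z)\bigg|=O(n^{-1/2}).
\]
For fixed $\delta$, the $(1-\delta)$-quantile of $P_e$ therefore equals
\[
\alpha+\Phi^{-1}(1-\delta)\sqrt{\frac{\alpha(1-\alpha)}n}+O\Big(\frac1n\Big).
\]
In comparison, \eqref{eq:px} bounds this quantile from above by $\alpha+O(\sqrt{p\log(2p)/n})$. The bound of \cite{lb} for inflated sets, as evaluated in \cite{px}, has rate $n^{-1/5}$. Under only the density condition of \cite{px}, Proposition~\ref{p:one} gives the upper bound $\alpha+O(n^{-1/2})$ in every dimension.

\section{Conclusion}

Under uniform stability and a bounded residual density, jackknife+ and full-conformal prediction have approximately the coverage distribution that an independent calibration sample of size $n$ would provide. The approximation is asymptotically exact when $Lc=o(n^{-1/2})$, and it can fail otherwise. We do not know whether the factor $\sqrt{\log(en\eps)}$ in Theorem~\ref{t:main} is necessary. It matters only when $nLc\to\infty$.

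\appendices

\section{Reduction and Exponential Moments}

Let $Z_1,\dots,Z_n$ be independent, not necessarily with the same law. We call variables $U_i=u_i(Z_i;Z_{-i})\in[0,1]$, $i\in[n]$, an \emph{$\eps$-array} if:
\begin{itemize}
\item $u_i(Z_i;z_{-i})$ is uniform on $[0,1]$ for every fixed $z_{-i}$;
\item changing one coordinate of $z_{-i}$ changes $u_i(z;z_{-i})$ by at most $\eps$, for every $z$.
\end{itemize}

\begin{lemma}\label{l:red}
Under Assumptions~\ref{a:stab} and~\ref{a:dens}, there is an $\eps$-array whose $k$-th smallest value $Q$ satisfies $|P_e-Q|\le2Lc$ for jackknife+ and full-conformal. For CV+ in the setting of Corollary~\ref{c:cv}, $|P_e-Q|\le2mLc$.
\end{lemma}

\begin{IEEEproof}
For a fixed tuple $D'$, let $G_{D'}(r)=\P(|Y-\hat\mu_{D'}(X)|>r)$. This function is nonincreasing and $L$-Lipschitz, and
\[
\|G_{D'}-G_{D''}\|_\infty\le L\|\hat\mu_{D'}-\hat\mu_{D''}\|_\infty.
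\]
Set $U_i=G_{D_{-i}}(R_i)$, which is uniform given $D_{-i}$. Replacing a point of $D_{-i}$ changes $\hat\mu_{-i}$ by at most $c$, and hence $U_i$ by at most $2Lc\le\eps$.

Let $R^*$ be the $k$-th largest $R_i$. Put $\gamma=(m+\frac12)c$, with $m=1$ for jackknife+ and full-conformal. We claim that, within $\mathcal Y$,
\begin{equation}\label{eq:sand}
\{y:|y-\hat\mu(x)|\le R^*-\gamma\}\subseteq\hat C(x)\subseteq\{y:|y-\hat\mu(x)|\le R^*+\gamma\}.
\end{equation}
For jackknife+ and CV+, each fitted predictor is within $mc/2$ of $\hat\mu$, and the $i$-th residual is within $(m+1)c/2$ of $R_i$. So the endpoints are within $\gamma$ of $\hat\mu(x)\pm R^*$. For full-conformal, the $i$-th training residual is within $c$ of $R_i$, and the test residual is within $c/2$ of $|y-\hat\mu(x)|$. This proves \eqref{eq:sand}, using stability only.

It follows that $|P_e-G_D(R^*)|\le L\gamma$. The number $G_D(R^*)$ is the $k$-th smallest of the $G_D(R_i)$, and $|G_D(R_i)-U_i|\le Lc/2$. Thus $|P_e-Q|\le(m+1)Lc$.
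\end{IEEEproof}

The next lemma holds for arrays of any size and any parameter.

\begin{lemma}\label{l:mgf}
Let $U_1,\dots,U_n$ be an $\eps$-array, $t\in[0,1]$ and $N=\#\{i:U_i\le t\}$. If $|s|\le\min\{\log2,\,1/(32n\eps)\}$, then
\[
\bigg|\frac{\E e^{sN}}{(1-t+te^s)^n}-1\bigg|\le32|s|n\eps\le1.
\]
\end{lemma}

\begin{IEEEproof}
Let $g(u)=\ind\{u\le t\}-t$, and let $f$ be either $1+g$ or $1-g$. Then $0\le f\le2$ and $\int_0^1f=1$. We first prove
\begin{equation}\label{eq:prod}
\Big|\E\prod_{i=1}^nf(U_i)-1\Big|\le\sum_{r=1}^n\binom nr(4r\eps)^r.
\end{equation}

\emph{Step 1: products with mean one.}
Fix a reference tuple $z^0$. For $M\subseteq[n]$, let $U_i^M$ be $U_i$ computed after replacing the coordinates in $M\setminus\{i\}$ by those of $z^0$. Stability gives
\begin{equation}\label{eq:frozen}
|U_i^M-t|>|M|\eps\quad\Longrightarrow\quad f(U_i^{M'})=f(U_i^M)\ \text{ for all }M'\subseteq M.
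\end{equation}
For a fixed $K\subseteq[n]$, define $M_0=[n]$ and
\[
M_{j+1}=K\cup\{i\in M_j:|U_i^{M_j}-t|\le|M_j|\eps\},\qquad
\Lambda_j^K=\prod_{i\notin K}f(U_i^{M_j}).
\]
These objects depend only on $(Z_i)_{i\notin K}$. The sets decrease and are constant from $j=n$ on. We claim that $\E\Lambda_j^K=1$ for every $j$. For $j=0$, the factors are independent with mean one.

To pass from $j$ to $j+1$, fix a possible chain $M_0\supseteq\dots\supseteq M_{j+1}$ and the values $Z_l$, $l\notin M_{j+1}$. For $a\le j+1$, the variable $U_i^{M_a}$ is then a constant if $i\notin M_{j+1}$, and a function of $Z_i$ alone if $i\in M_{j+1}$. So the event that this chain occurs is either empty or the product of the sets
\[
S_i=\{z_i:|U_i^{M_a}-t|\le|M_a|\eps\text{ for all }a\le j\},\qquad i\in M_{j+1}\setminus K.
\]
In the second case, the factors of $\Lambda_j^K$ and $\Lambda_{j+1}^K$ with $i\notin M_{j+1}$ agree by \eqref{eq:frozen}. For $i\in M_{j+1}\setminus K$, the functions $f(U_i^{M_j})$ and $f(U_i^{M_{j+1}})$ of $z_i$ both have mean one, and they agree outside $S_i$ by \eqref{eq:frozen}. Their integrals over $S_i$ are therefore equal. Integrating over the fixed values and summing over chains proves the claim.

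\emph{Step 2: proof of \eqref{eq:prod}.}
Let $M_*$ be the final set of the recursion with $K=\emptyset$. On the event $M_*=K$, this recursion coincides with the one defined by $K$. On that event, $f(U_i)=f(U_i^K)$ for $i\notin K$ by \eqref{eq:frozen}, and $|U_i^K-t|\le|K|\eps$ for $i\in K$. Consequently
\[
\Big|\prod_if(U_i)-\Lambda_n^\emptyset\Big|
\le\sum_{K\ne\emptyset}2^{|K|}\Lambda_n^K\prod_{i\in K}\ind\{|U_i^K-t|\le|K|\eps\}.
\]
Given $(Z_l)_{l\notin K}$, the variables $U_i^K$, $i\in K$, are independent and uniform. So the term indexed by $K$ has mean at most $(4|K|\eps)^{|K|}$, which proves \eqref{eq:prod}.

\emph{Step 3: thinning.}
For $|\theta|\le1$, write $1+\theta g=(1-|\theta|)+|\theta|f$, choosing the sign in $f$ accordingly. Then
\[
\E\prod_i\big(1+\theta g(U_i)\big)=\E\prod_{i\in S}f(U_i),
\]
where $S$ contains each index with probability $|\theta|$, independently of everything else. Given $S$ and the points outside $S$, the variables $(U_i)_{i\in S}$ form an $\eps$-array. We apply \eqref{eq:prod} to it and use $\E\binom{|S|}r=\binom nr|\theta|^r\le(en|\theta|/r)^r$. This gives
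\[
\Big|\E\prod_i\big(1+\theta g(U_i)\big)-1\Big|\le\sum_{r\ge1}(4e|\theta|n\eps)^r.
\]
For $\theta=(e^s-1)/(1-t+te^s)$, the product equals $e^{sN}/(1-t+te^s)^n$. Moreover $|\theta|\le e^{|s|}-1\le|s|/\log2\le1$. Hence $4e|\theta|n\eps\le16|s|n\eps\le1/2$, and summing the series finishes the proof.
\end{IEEEproof}

\section{Proof for Jackknife+ and Full-Conformal}

\begin{lemma}\label{l:beta}
Let $Q$ be the $k$-th smallest value of an $\eps$-array built on $n$ i.i.d.\ points with law $P$, where $\eps\ge1/n$. With $\tau=\eps\sqrt{\log(en\eps)}$, for every $t$,
\[
|\P(Q>t)-\P(B>t)|\le C\,\E e^{-|B-t|/(C\tau)}.
\]
\end{lemma}

The proof reveals the points in stages, starting with those far from the threshold $t$, and assigns them labels that are exactly i.i.d.\ uniform. When a window of width $w$ remains, about $nw$ points are hidden, and they move each $u_i$ by about $\eps\sqrt{nw}$. This is much less than $w$ until about $(n\eps)^2$ points remain. A count among so few points fluctuates by only about $n\eps$.

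\begin{IEEEproof}
We may assume $t\in(0,1)$, since otherwise the left side is zero. Put
\[
\eta=n\eps\ge1,\qquad \zeta=\frac1{4096\,n\tau},\qquad w_j=2^{-j},\qquad \nu_j=nw_j.
\]
Let $I_j=[t-w_j,t+w_j]\cap[0,1]$, with left endpoint $a_j$. Then $I_0=[0,1]$ and $w_j\le|I_j|\le2w_j$. Let $J$ be the least $j\ge0$ with $\nu_j\le2048\,\eta^2\log(e\eta)$. Note that $\nu_J\ge1$.

\emph{Step 1: construction of the labels.}
At stage $j\le J$ we have a $\sigma$-field $\F_j$ that determines:
\begin{itemize}
\item a set $M_j\subseteq[n]$ of hidden indices, of size $m_j$;
\item the points $Z_l$ and labels $V_l\in[0,1]\setminus I_j$, for $l\notin M_j$;
\item sets $S_{j,i}$ with $P(S_{j,i})=|I_j|$, for $i\in M_j$.
\end{itemize}
Given $\F_j$, the hidden points are independent with laws $P(\cdot\mid S_{j,i})$. Initially $\F_0$ is trivial, $M_0=[n]$, and $S_{0,i}$ is the whole space.

For $z\in S_{j,i}$ define
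\[
u_{j,i}(z;z_{-i})=a_j+P\{z'\in S_{j,i}:u_i(z';z_{-i})\le u_i(z;z_{-i})\}.
\]
In particular $u_{0,i}=u_i$. Since $u_i(\cdot;z_{-i})$ is uniform under $P$, the function $u_{j,i}(\cdot;z_{-i})$ is uniform on $I_j$ under $P(\cdot\mid S_{j,i})$. Changing one coordinate of $z_{-i}$ moves each side of the defining inequality by at most $\eps$, so it changes $u_{j,i}$ by at most $2\eps$.

Draw a copy $Z^{(j)}$ of $(Z_1,\dots,Z_n)$ that is conditionally independent of it given $\F_j$. For $i\in M_j$, set $v_{j,i}(z)=u_{j,i}(z;Z^{(j)}_{-i})$. If $j<J$, define
\[
S_{j+1,i}=\{z\in S_{j,i}:v_{j,i}(z)\in I_{j+1}\}\quad(i\in M_j),\qquad
M_{j+1}=\{i\in M_j:Z_i\in S_{j+1,i}\}.
\]
Give each $i\in M_j\setminus M_{j+1}$ the label $V_i=v_{j,i}(Z_i)$. Let $\F_{j+1}$ be generated by $\F_j$, $Z^{(j)}$, $M_{j+1}$ and the points outside $M_{j+1}$. Given $\F_j$ and $Z^{(j)}$, each membership test involves only its own point, so the properties above hold at stage $j+1$. At stage $J$, give every $i\in M_J$ the label $V_i=v_{J,i}(Z_i)$.

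Given $\F_j$, the labels $(V_i)_{i\in M_j}$ are i.i.d.\ uniform on $I_j$. This follows by backward induction. Indeed, the values $v_{j,i}(Z_i)$ have this law, and replacing those in $I_{j+1}$ by conditionally independent uniform variables on $I_{j+1}$ preserves it. Hence $V_1,\dots,V_n$ are i.i.d.\ uniform on $[0,1]$, and $M_j=\{i:V_i\in I_j\}$. We take $B$ to be the $k$-th smallest label.

For $j\le J$ let
\[
N_j=\#\{i\notin M_j:V_i\le t\}+\#\{i\in M_j:u_{j,i}(Z_i;Z_{-i})\le t\},
\]
and let $N_{J+1}=N_*=\#\{i:V_i\le t\}$. Then $\{Q>t\}=\{N_0<k\}$ and $\{B>t\}=\{N_*<k\}$. Let $E_j$ be the event that exactly one of $N_j$ and $N_{j+1}$ is less than $k$. We have
\begin{equation}\label{eq:tel}
|\P(Q>t)-\P(B>t)|\le\sum_{j=0}^J\P(E_j).
\end{equation}
Steps 2--4 bound this sum by $C\,\E\phi$, where $\phi=e^{-\zeta|N_*-k|}$.

\emph{Step 2: consecutive counts rarely differ.}
Let $\pi_j=\P(N_j\ne N_{j+1}\mid\F_j)$. Fix $j<J$ and $i\in M_j$, and write $S=S_{j,i}$ and $S'=S_{j+1,i}$. The index $i$ contributes $\ind\{Z_i\in A\}$ to $N_j$ and $\ind\{Z_i\in A'\}$ to $N_{j+1}$, where
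\begin{align*}
A&=\{z\in S:u_{j,i}(z;Z_{-i})\le t\},\\
A'&=\{z\in S\setminus S':v_{j,i}(z)\le t\}\cup\{z\in S':u_{j+1,i}(z;Z_{-i})\le t\}.
\end{align*}
Both sets have $P$-mass $t-a_j$. Inside $S'$ they are nested, because both are lower level sets of $u_i(\cdot;Z_{-i})$ there. Therefore
\[
P\big((A\triangle A')\cap S'\big)=|P(A\setminus S')-P(A'\setminus S')|\le P\big((A\triangle A')\setminus S'\big).
\]
If $z\in(A\triangle A')\setminus S'$, then $u_{j,i}(z;Z_{-i})$ and $v_{j,i}(z)$ lie on opposite sides of $t$, and $|v_{j,i}(z)-t|>w_j/2$. Conditioning on $\F_j$, $Z^{(j)}$ and $Z_{-i}$ determines $A$ and $A'$ and leaves $Z_i$ with law $P(\cdot\mid S)$. It follows that
\[
\P(Z_i\in A\triangle A'\mid\F_j)\le
2\,\P\big(|u_{j,i}(Z_i;Z_{-i})-u_{j,i}(Z_i;Z^{(j)}_{-i})|>w_j/2\ \big|\ \F_j\big).
\]
Given $\F_j$ and $Z_i$, this difference has mean zero. It depends on at most $2m_j$ independent variables, each of which changes it by at most $2\eps$. McDiarmid's inequality \cite{mcd} and a union bound over $i$ give
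\begin{equation}\label{eq:pi}
\pi_j\le4m_j\exp\Big(-\frac{w_j^2}{16m_j\eps^2}\Big),\qquad j<J,
\end{equation}
with $\pi_j=0$ if $m_j=0$.

\emph{Step 3: stages with few hidden points.}
Fix $j\le J$ and work on the event $\Gamma_j=\{m_j\le16\nu_j\}\in\F_j$. Given $\F_j$, the variables $u_{j,i}(Z_i;Z_{-i})$, rescaled from $I_j$ to $[0,1]$, form a $(2\eps/w_j)$-array of size $m_j$. The product of its size and parameter is at most $32\eta$. If $j<J$, the corresponding product at stage $j+1$ is at most $64\eta$, since $m_{j+1}\le m_j$.

As $2\zeta\le1/(2048\eta)$, Lemma~\ref{l:mgf} applies at both stages with $s=\pm2\zeta$. At each stage the binomial count in that lemma is the count of the hidden labels. Put $\bar N_j=\E[N_*\mid\F_j]$. The tower property and Hoeffding's lemma give, for $l\in\{j,j+1\}$,
\[
\E[e^{s(N_l-\bar N_j)}\mid\F_j]\le2\,\E[e^{s(N_*-\bar N_j)}\mid\F_j]\le2e^{\zeta^2m_j/2}.
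\]
For $l=J+1$ the first inequality is trivial. Thus $\Delta_j=\max_{l\in\{j,j+1\}}|N_l-\bar N_j|$ satisfies
\[
\E[e^{2\zeta\Delta_j}\mid\F_j]\le8e^{\zeta^2m_j/2}.
\]
On $E_j$ the two counts differ and $k$ lies between them, so $|\bar N_j-k|\le\Delta_j$. By Cauchy--Schwarz,
\[
\P(E_j\mid\F_j)\le e^{-\zeta|\bar N_j-k|}\,\E[e^{\zeta\Delta_j}\ind\{N_j\ne N_{j+1}\}\mid\F_j]
\le\sqrt{8\pi_j}\,e^{\zeta^2m_j/4}\,e^{-\zeta|\bar N_j-k|}.
\]
Jensen's inequality gives $\E[\phi\mid\F_j]\ge\exp(-\zeta|\bar N_j-k|-\zeta\sqrt{m_j}/2)$. Since $\zeta\sqrt{m_j}/2\le(1+\zeta^2m_j)/4$, we obtain
\begin{equation}\label{eq:stage}
\P(E_j\mid\F_j)\le4\sqrt{\pi_j}\,e^{\zeta^2m_j/2}\,\E[\phi\mid\F_j]\qquad\text{on }\Gamma_j.
\end{equation}

For $j=J$ we have $\pi_J\le1$ and $\zeta^2m_J\le1$, so the coefficient in \eqref{eq:stage} is at most $C$. For $j<J$, put $y_j=\nu_j/(2048\eta^2)$, which exceeds $\log(e\eta)$. On $\Gamma_j$ we have $\zeta^2m_j/2\le2y_j$, and \eqref{eq:pi} gives $\pi_j\le64\nu_je^{-8y_j}$. The coefficient is then at most
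\[
32\sqrt{\nu_j}\,e^{-2y_j}\le C\eta\sqrt{y_j}\,e^{-2y_j}\le C\sqrt{y_j}\,e^{-y_j}.
\]
These bounds have a bounded sum, because $y_{J-r}\ge2^{r-1}$ for $1\le r\le J$. Hence $\sum_j\P(E_j\cap\Gamma_j)\le C\,\E\phi$.

\emph{Step 4: stages with many hidden points.}
Define a probability measure by $d\tilde\P=\phi\,d\P/\E\phi$. Changing one label changes $\phi$ by a factor of at most $e^\zeta\le2$. So under $\tilde\P$, the density of each label given the others lies in $[1/2,2]$. By averaging, the same holds given any subset of the others. Let $\#W$ be the number of labels in an interval $W\subseteq[0,1]$. Conditioning successively on the labels gives
\begin{equation}\label{eq:tilt}
\tilde\E e^{\#W}\le e^{2(e-1)n|W|},\qquad
\tilde\E e^{-\#W}\le e^{-(1-1/e)n|W|/2}\le e^{-0.3\,n|W|}.
\end{equation}
The counts $N_j$, $N_{j+1}$ and $N_*$ receive the same contribution from indices outside $M_j$, so they lie in a common interval of length $m_j$. On $E_j$ this interval contains $k$, and hence $\phi\ge e^{-m_j/2}$. Using \eqref{eq:tilt} with $W=I_j$,
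\[
\P(E_j\setminus\Gamma_j)\le\E\big[\phi\,e^{m_j/2}e^{(m_j-16\nu_j)/2}\big]
=e^{-8\nu_j}\,\tilde\E[e^{m_j}]\,\E\phi\le e^{-\nu_j}\E\phi.
\]
Since $\sum_{j\le J}e^{-\nu_j}\le1$, the sum in \eqref{eq:tel} is at most $C\,\E\phi$.

\emph{Step 5: from the count to the order statistic.}
Consider the intervals $W=(t,t+l/n)$ and $W=(t-l/n,t)$, for integers $l\ge1$, that are contained in $[0,1]$. By \eqref{eq:tilt}, each satisfies $\tilde\P(\#W<l/4-5)\le e^{-5-l/20}$. These probabilities sum to less than $1/2$. So the event $\Omega$ that all these intervals have $\#W\ge l/4-5$ satisfies $\tilde\P(\Omega)\ge1/2$.

At most $|N_*-k|$ labels lie strictly between $t$ and $B$. Taking $l=\lfloor n|B-t|\rfloor$, we get $|N_*-k|\ge n|B-t|/4-6$ on $\Omega$. Therefore
\[
\E\phi\le2\,\E[\phi\ind_\Omega]\le2e^{6\zeta}\,\E e^{-\zeta n|B-t|/4}.
\]
Since $\zeta n/4=1/(16384\,\tau)$, the lemma follows.
\end{IEEEproof}

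\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
Lemma~\ref{l:red} gives $|P_e-Q|\le\tau$, so
\[
\P(Q>t+\tau)\le\P(P_e>t)\le\P(Q>t-\tau).
\]
Apply Lemma~\ref{l:beta} at $t\pm\tau$. The shift changes its right side by a factor of at most $e$. Finally,
\[
|\P(B>t\pm\tau)-\P(B>t)|\le\P(|B-t|\le\tau)\le e\,\E e^{-|B-t|/\tau}.
\]
\end{IEEEproof}

\section{Proofs for the Quantile Bounds, the Limit Law and CV+}

\begin{IEEEproof}[Proof of Corollary~\ref{c:main}]
Let $C_0$ be the constant in Theorem~\ref{t:main}. Put $\sigma=C_0\tau$ and $\rho(t)=\E e^{-|B-t|/\sigma}$.

(a) The Wasserstein distance is the $L^1$ distance between the distribution functions, and $\int\rho=2\sigma$.

(b) The density $h$ of $B$ is log-concave, so it is at most $1/\sqrt{\operatorname{Var}B}$ \cite[Lemma~5.5]{lv}. Since $k\ge\alpha(n+1)/2$, we have $\operatorname{Var}B\ge\alpha(1-\alpha)/(2(n+2))$. Now use $\rho\le2\sigma\sup h$.

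(c) Write $H(y)=\P(B>y)$, $b=b_\delta$, $r=h(b)/\delta$ and $s_0=16C_0\sigma$. Both $H$ and $1-H$ are log-concave. Hence $H(y)\le\delta e^{-r(y-b)}$ for all $y$, and
\[
h(y)\le rH(y)\le r\delta e^{r(b-y)}\quad(y\le b),\qquad
h(y)\le\frac{h(b)}{1-\delta}\le2r\delta\quad(y\ge b).
\]
Suppose first that $rs_0\le1$. Then $h(y)\le2r\delta e^{|y-b-s_0|/(2\sigma)}$ for all $y$, so $\rho(b+s_0)\le8r\sigma\delta$. Theorem~\ref{t:main} gives
\[
\P(P_e>b+s_0)\le\delta\big(e^{-rs_0}+rs_0/2\big)\le\delta.
\]
If instead $rs_0>1$, then for every $s>0$,
\[
\P(P_e>b+s)\le H(b+s)+C_0\big(e^{-s/(2\sigma)}+H(b+s/2)\big)\le3C_0e^{-s/(2s_0)}.
\]
Take $s=2s_0\log(3C_0/\delta)$. In both cases the shift is at most $C\tau\log(1/\delta)$, since $\delta\le1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:clt}]
By Lemma~\ref{l:red}, it suffices to study $Q$.

(a) Let $\ell=\log(2/\delta)$, let $a$ be the maximum in the statement, and put $t=\alpha+a$. We may assume $t<1$. If $Q>t$, then the count in Lemma~\ref{l:mgf} satisfies $N\le k-1\le nt-na$. Take $s=\min\{\sqrt{8\ell/n},\,1/(32n\eps)\}$, so that $sna\ge2\ell$ and $ns^2/8\le\ell$. Lemma~\ref{l:mgf} and Hoeffding's lemma give
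\[
\P(Q>t)\le2e^{-sna+ns^2/8}\le\delta.
\]

(b) Fix $z\in\mathbb R$ and put $t=\alpha+z/\sqrt n$. For fixed $\theta\in\mathbb R$ and large $n$, Lemma~\ref{l:mgf} applies with $s=\theta/\sqrt n$, and its error $32|\theta|\sqrt n\,\eps$ tends to zero. So the moment generating function of $(N-nt)/\sqrt n$ converges to that of $\mathcal N(0,\alpha(1-\alpha))$. Since $(k-nt)/\sqrt n\to-z$,
\[
\P(Q>t)=\P(N<k)\to\Phi\big(-z/\sqrt{\alpha(1-\alpha)}\big).
\]
The variable $B$ has the same continuous limit law, and hence $d_K\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{c:cv}]
The preceding proofs use the prediction method only through the bound on $|P_e-Q|$. For CV+, Lemma~\ref{l:red} gives the bound $2mLc$. Substituting it gives the stated results.
\end{IEEEproof}

\section{Proof of Sharpness}

\begin{IEEEproof}[Proof of Theorem~\ref{t:low}]
Let $Y=0$ and $X=(V,W)$, where $V=\lfloor MT\rfloor$ and $T,W$ are independent and uniform on $[0,1)$. Write $\langle\cdot\rangle$ for the fractional part, and define
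\[
\hat\mu_{D'}(v,w)=\frac1M\Big(v+\Big\langle\sum_{i\in D'}W_i\pm w\Big\rangle\Big),
\]
with $+$ for jackknife+ and $-$ for full-conformal. This algorithm is symmetric, a deletion changes its output by at most $1/M$, and the residual is uniform on $[0,1)$ for every $D'$.

Let $T_{[j]}$ be the $j$-th largest $T_i$. Set
\[
v_*=\lfloor MT_{[k]}\rfloor,\quad H=\{i:V_i=v_*\},\quad k'=k-\#\{i:V_i>v_*\},\quad
\theta=\Big\langle\sum_{i=1}^nW_i\Big\rangle.
\]
For jackknife+, $MR_i=V_i+\theta$ and $M\hat\mu_{-i}(v,w)=v+\langle\theta+w-W_i\rangle$. For full-conformal, the test residual is $(v+\theta)/M$ and the training residuals are $(V_i+\langle\theta+w-W_i\rangle)/M$.

In both cases a test point is covered if $v<v_*$ and missed if $v>v_*$. Hence $|P_e-(1-T_{[k]})|\le1/M$. If $v=v_*$, the point is covered exactly when at least $k'$ of the points $W_i$, $i\in H$, lie in a certain arc of the circle $\mathbb R/\mathbb Z$. The position of this arc depends on $w$, but its length $\theta'$ does not. It equals $\theta$ for jackknife+ and $1-\theta$ for full-conformal.

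Let $K$ be the supremum, over all arcs, of the absolute difference between the length of the arc and the fraction of the points $W_i$, $i\in H$, that it contains. If $|k'/|H|-\theta'|>K$, then coverage does not depend on $w$, so $MP_e$ is an integer. Rotating all the $W_i$ by one independent uniform angle preserves their joint law and the value of $K$. This shows that $\theta'$ is uniform and independent of $(K,T_1,\dots,T_n)$.

The DKW inequality \cite{massart} states that $\P(\|\hat F-F\|_\infty>a)\le2e^{-2la^2}$ for the empirical distribution function of $l$ i.i.d.\ points. Since $K\le2\|\hat F-F\|_\infty$ for the points indexed by $H$, integration gives
\[
\P(MP_e\notin\mathbb Z\mid T_1,\dots,T_n)\le2\,\E[K\mid T_1,\dots,T_n]\le4\sqrt{\pi/(2|H|)}.
\]
This is at most $1/4$ when $|H|\ge500$. We have $|H|\ge500$ whenever $T_{[k-500]}-T_{[k+500]}<1/M$. By Markov's inequality, the latter fails with probability at most $1000M/(n+1)\le1/4$. By Chebyshev's inequality, $1-T_{[k]}$ is within $n^{-1/2}$ of $k/(n+1)$ with probability at least $3/4$.

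Thus, with probability at least $1/4$, $P_e$ is a multiple of $1/M$ within $1/M+n^{-1/2}$ of $k/(n+1)$. There are at most $3+2M/\sqrt n$ such multiples. So $P_e$ has an atom of mass at least $\frac1{20}\min\{1,\sqrt n/M\}$. Since $B$ is continuous, $d_K$ is at least half of this mass. Substituting $1/M=Lc/2$ completes the proof.
\end{IEEEproof}

\section{Proof for a Density Bound at a Single Predictor}

\begin{IEEEproof}[Proof of Proposition~\ref{p:one}]
We may assume $q\le n$. For $z=(x,y)$, let $\bar r(z)=|y-\bar\mu(x)|$ and $\Delta(x)=|\hat\mu(x)-\bar\mu(x)|+2c$. Conditioning on at most $q$ training points changes the mean of $\hat\mu(x)$ by at most $qc\le c\sqrt{nq}$. McDiarmid's inequality therefore gives the moment bound
\[
\|\Delta(x)\|_{2q}\le h:=C(d+c\sqrt{nq})
\]
for every $x$, with or without such conditioning.

Fix $t\in\mathbb R$, and call $z$ \emph{ambiguous} if $|\bar r(z)-t|\le\Delta(x)$. The indicator of this event is at most $\psi(z)(1+\Delta(x)^2/h^2)$, where
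\[
\psi(z)=\frac{h^2}{h^2+(\bar r(z)-t)^2}\in[0,1],\qquad \int\psi\,dP\le\pi Lh.
\]
Let $W_1$ be the $P$-mass of the ambiguous points, and let $W_2$ be the fraction of training points that are ambiguous. Minkowski's inequality gives $\|W_1\|_q\le2\pi Lh$. For $W_2$, expand the $q$-th power, condition each term on the training points that index it, and apply H\"older's inequality to the factors $1+\Delta(X_i)^2/h^2$. Together with Bernstein's inequality, this yields
\[
\|W_2\|_q\le2\Big\|\frac1n\sum_i\psi(Z_i)\Big\|_q\le C(Lh+q/n).
\]
By Markov's inequality, $\max\{W_1,W_2\}\le s/2$ with probability at least $1-2e^{-q}$, for some $s=C(Lh+q/n)\ge8q/n$ that does not depend on $t$.

If $b_\delta+s\ge1$, there is nothing to prove. Otherwise choose $t<t'$ with $P(\bar r>t')=b_\delta$ and $P(\bar r>t)=b_\delta+s$. With probability $1-\delta$, at least $k$ training points have $\bar r>t'$. By the Chernoff bound, at least $ns/2$ training points have $\bar r\in(t,t']$, except with probability $e^{-ns/8}\le e^{-q}$.

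On all these events, at least $k$ unambiguous training points have $\bar r>t$, and each of them has $R_i>t+3c/2$. By \eqref{eq:sand},
\[
P_e\le\P\big(|Y-\hat\mu(X)|>t\mid D\big)\le b_\delta+s+W_1\le b_\delta+3s/2.
\]
\end{IEEEproof}

\end{document}
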